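\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\V}{\mathcal V}
\newcommand{\Pp}{\mathcal P}
\newcommand{\R}{\mathcal R}
\newcommand{\Sy}{\mathcal S}
\newcommand{\U}{\mathcal U}

\begin{document}
\title{\bf The limiting spectral distributions of spin and fermion Hamiltonians of fixed locality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We determine all the spectral distributions that arise as limits of $k$-local Hamiltonians, for spins of fixed local dimension and for fermions, when $k$ is fixed and the system grows. Nothing is assumed about the interaction graph or the couplings. The limits are exactly the spectral measures of square-summable polynomials of degree at most $k$ in countably many spins (or Majorana operators) and independent Gaussian variables. A Gaussian variable has degree one for spins and degree two for fermions. These polynomials also serve as joint symbols. Along a subsequence and after one unitary change of basis, any finite family of such Hamiltonians with bounded normalized Frobenius norms is approximated arbitrarily well, in that norm, by block generalized locally Toeplitz (GLT) sequences. Under an explicit diffuseness condition we obtain a necessary and sufficient condition for a Gaussian density of states, and a closed formula for the limit of purely two-body interactions. We also find all the limits of the Gaussian two-body spin glass on arbitrary graphs with a diverging number of edges.
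\end{abstract}

\section{Introduction}

The theory of generalized locally Toeplitz (GLT) sequences attaches a symbol to a sequence of large structured matrices. The symbol describes the spectral distribution and respects sums, products and functional calculus \cite{GS,BGS}. Van de Ven, Khan and Serra-Capizzano \cite{VKS} applied this point of view to quantum spin systems. They proved that the Curie-Weiss Hamiltonian divided by the number of spins has symbol zero. They then asked whether another normalization reveals a nonzero symbol, possibly of block type, and whether locally interacting models can be treated too. Behind both questions lies a general one: \emph{which spectral distributions, and which symbols, can a sequence of few-body Hamiltonians have?}

The answer is known for many special classes. Short-range spin systems have a Gaussian density of states \cite{HMH,KLW}, and Berry-Esseen bounds are available \cite{CBGAS}. Polynomials in finitely many mean-field fluctuation operators behave like polynomials in Gaussian variables \cite{Kup}. Erd\H{o}s and Schr\"oder \cite{ES} proved a Gaussian law for spin glasses on graphs whose maximal degree is negligible with respect to the number of edges, and found a different law for the star. For fermions with random couplings, the Gaussian law goes back to Mon and French \cite{MF}; see \cite{FTW} for the SYK model.

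The present paper answers the general question for every fixed locality $k$, for spins of fixed dimension and for fermions. We show that only two kinds of variables survive in the limit: individual quantum degrees of freedom and commuting Gaussian variables. Every limit law is the spectral measure of a polynomial of degree at most $k$ in these variables, and every such polynomial occurs (Theorem \ref{main}). The only normalization that can give a nontrivial limit is the normalized Frobenius norm, up to a constant. For finite families, the polynomials form a symbol calculus along a subsequence, which leads to block GLT approximations in a common basis (Theorem \ref{glt}). This basis is not explicit, and the block size may have to grow with the accuracy. For diffuse Hamiltonians, defined in Section \ref{sec:scalar}, the symbol is scalar and we characterize the Gaussian law (Theorem \ref{scalar}).

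Two earlier lines of work are closest to ours. For polynomials in independent classical variables, all limit laws were described by Herry, Malicet and Poly \cite{HMP}; a related decomposition is due to De and Servedio \cite{DS}. For spins, Qin and Yao \cite{QY} and Dong et al.\ \cite{Dong} proved quantum versions of the invariance principle of \cite{MOO}, in which spins of small influence are replaced by Gaussian variables. For a single spin Hamiltonian, our list of limit laws could presumably also be reached by combining these results. We know of no earlier classification for fermions, where the Gaussian variables are composite and small influences do not force a classical limit (Remark \ref{rem:odd}).

Our proof uses no invariance principle and treats spins and fermions together. It shows that an algebra of sequences of local operators is generated by its indecomposable elements, and that these obey Wick's rule. The use of contraction norms to detect Gaussian behavior comes from \cite{dJ,NP,DS}. The passage to an ultraproduct with free generators is modelled on a theorem of Erman, Sam and Snowden in commutative algebra \cite{ESS}.

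The paper is organized as follows. Section \ref{sec:tools} collects the tools on matrix-sequences. Section \ref{sec:main} contains the classification and its GLT form. Section \ref{sec:scalar} deals with scalar symbols, Section \ref{sec:ex} with examples, and Section \ref{sec:end} with conclusions and open problems.

\section{Matrix-sequences with operator-valued symbols}\label{sec:tools}

For a matrix $X$, let $\tau(X)$ be the \emph{normalized} trace and let $\|X\|_p=\tau(|X|^p)^{1/p}$. For Hermitian $X$, let $\mu_X$ be the empirical distribution of the eigenvalues. We use the same notation in a von Neumann algebra $\mathcal M$ with a faithful normal tracial state $\tau$. Thus a self-adjoint $X\in L^2(\mathcal M)$ has a spectral measure $\mu_X$, given by $\int f\,d\mu_X=\tau(f(X))$. Block GLT symbols correspond to the case where $\mathcal M$ consists of $r\times r$ matrix-valued functions.

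Besides H\"older's inequality, we use the standard estimate
\begin{equation}\label{lip}
\|f(A)-f(B)\|_2\le \operatorname{Lip}(f)\,\|A-B\|_2
\end{equation}
for self-adjoint $A,B$ and Lipschitz $f$. We write $W_2$ for the quadratic Wasserstein distance, and $\varphi_R(t)=\max(-R,\min(t,R))$.

\subsection{Joint symbols}

\begin{definition}\label{def}
Let ${\bf A}_N=(A_N^1,\dots,A_N^m)$ be tuples of Hermitian matrices, and let $\kappa=(\kappa^1,\dots,\kappa^m)$ be self-adjoint elements of $L^2(\mathcal M)$. We call $\kappa$ a joint symbol of $\{{\bf A}_N\}_N$, and write ${\bf A}_N\rightsquigarrow\kappa$, if $\|A_N^l\|_2\to\|\kappa^l\|_2$ for every $l$ and
\[
\tau\big(f_1(A_N^{l_1})\cdots f_n(A_N^{l_n})\big)\longrightarrow\tau\big(f_1(\kappa^{l_1})\cdots f_n(\kappa^{l_n})\big)
\]
for all $n$, all $l_1,\dots,l_n$ and all bounded Lipschitz functions $f_1,\dots,f_n$.
\end{definition}

In particular, $\mu_{A_N^l}\to\mu_{\kappa^l}$ weakly and in $W_2$. For scalar $\kappa^l$, weak convergence is the relation $\sim_\lambda$ of GLT theory.

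The law of a cubic polynomial in Gaussian variables need not be determined by its moments. Part (b) of the next lemma avoids this difficulty.

\begin{lemma}\label{approx}
(a) Suppose that ${\bf A}_{N,n}\rightsquigarrow\kappa_n$ for every $n$, that $\kappa_n\to\kappa$ in $L^2$, and that
\[
\lim_n\limsup_N\|A_N^l-A_{N,n}^l\|_2=0\qquad\text{for every } l.
\]
Then ${\bf A}_N\rightsquigarrow\kappa$.

(b) Let $T_N$ be finite tuples of Hermitian matrices whose mixed moments converge to those of a self-adjoint tuple $t$. Suppose that each entry of $t$ is bounded or has a Gaussian law. Then $(Q_1(T_N),\dots,Q_m(T_N))\rightsquigarrow(Q_1(t),\dots,Q_m(t))$ for all self-adjoint noncommutative polynomials $Q_1,\dots,Q_m$.
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{lip}.

For (b), the law of each entry $t^a$ is determined by its moments. Hence $\|h(T_N^a)\|_p\to\|h(t^a)\|_p$ for every continuous $h$ of polynomial growth and every finite $p$. Moreover, polynomials are dense in $L^p(\mu_{t^a})$. Approximating $\varphi_R$ by polynomials and using H\"older's inequality, we find that the mixed moments of $\varphi_R(T_N)$ converge to those of $\varphi_R(t)$. These tuples are uniformly bounded, so the conclusion holds for them by the Weierstrass theorem. H\"older's inequality also gives
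\[
\lim_R\limsup_N\|Q_l(T_N)-Q_l(\varphi_R(T_N))\|_2=0,
\]
and likewise for $t$. Now apply (a).
\end{proof}

\subsection{Block GLT sequences}\label{ssec:glt}

Let $D_N\to\infty$ be multiples of $r$, and let $K\in L^2([0,1];\mathbb C^{r\times r})$. Divide $[0,1]$ into $D_N/r$ equal intervals. We denote by $\Delta_N(K)$ the block diagonal matrix of size $D_N$ whose blocks are the averages of $K$ over these intervals.

The sequence $\{\Delta_N(K)\}_N$ is an $r$-block GLT sequence with symbol $K(x)$. For continuous $K$ this is the axiom on diagonal sampling matrices. The general case follows from the closure of the GLT class under approximating classes of sequences (a.c.s.) \cite{BGS}. Adding matrices with $\|\cdot\|_2\to0$ does not change the symbol.

We shall use the following uniqueness theorem for hyperfinite algebras; see \cite{Jung1,Jung2}. Von Neumann subalgebras of a hyperfinite tracial algebra are again hyperfinite \cite{Connes}.

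\begin{theorem}\label{jung}
Let ${\bf A}_N,{\bf B}_N$ be $m$-tuples of Hermitian matrices of size $D_N$, uniformly bounded in spectral norm. Suppose that the mixed moments of both converge to those of the same tuple in a hyperfinite tracial von Neumann algebra. Then there are unitaries $U_N$ such that $\|U_N^*A_N^lU_N-B_N^l\|_2\to0$ for all $l$.
\end{theorem}

The conclusion also holds for unbounded tuples with a common joint symbol $\kappa$ in a hyperfinite algebra. Indeed, apply the theorem to $\varphi_R({\bf A}_N)$ and $\varphi_R({\bf B}_N)$. Both $\|A_N^l-\varphi_R(A_N^l)\|_2$ and $\|B_N^l-\varphi_R(B_N^l)\|_2$ tend to $\|\kappa^l-\varphi_R(\kappa^l)\|_2$, which is small for large $R$.

\section{Hamiltonians of fixed locality}\label{sec:main}

We treat two cases in parallel. In both, $\A_N$ is a full matrix algebra of size $D_N$, generated by Hermitian operators $s_a$, $a\in I_N$.
\begin{itemize}
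\item[(S)] \emph{Spins.} Fix $d\ge2$ and let $\A_N=(\mathbb C^{d\times d})^{\otimes N}$. Put $\nu=d^2-1$ and choose traceless Hermitian $d\times d$ matrices $s_1,\dots,s_\nu$ with $\tau(s_\alpha s_\beta)=\delta_{\alpha\beta}$. Let $I_N=\{1,\dots,N\}\times\{1,\dots,\nu\}$. For $a=(i,\alpha)$, the operator $s_a$ is $s_\alpha$ acting on the site $i$. We set $c=1$.
\item[(F)] \emph{Fermions.} Let $N$ be even, $D_N=2^{N/2}$ and $I_N=\{1,\dots,N\}$. The $s_a$ are Majorana operators: $s_as_b+s_bs_a=2\delta_{ab}$. Each index is its own site. We set $\nu=1$ and $c=2$.
\end{itemize}
A monomial of degree $j$ is a product $s_{a_1}\cdots s_{a_j}$ over $j$ distinct sites, taken in increasing order. The monomials form an orthonormal basis of $\A_N$. Let $\A_{N,j}$ be the span of those of degree $j$, and let $\A_{N,\le k}$ be the span of those of degree at most $k$. A \emph{$k$-local Hamiltonian} is any Hermitian element of $\A_{N,\le k}$. Two-body interactions have degree $2c$.

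Let $\R$ be the tracial von Neumann algebra generated by infinitely many sites, that is, by $\bigcup_N\A_N$. Let $g_1,g_2,\dots$ be independent standard Gaussian variables on $\Omega=\mathbb R^{\mathbb N}$. The algebra $\mathcal M=L^\infty(\Omega)\,\bar\otimes\,\R$ is hyperfinite. We call the $s_a$ and the $g_n$ its \emph{canonical variables}. Our space of symbols is
\begin{equation}\label{Sk}
\Sy_k=\overline{\operatorname{span}}\,\big\{w\,g_{n_1}\cdots g_{n_p}\ :\ w\text{ a monomial},\ \deg w+cp\le k\big\}\subset L^2(\mathcal M),
\end{equation}
where repeated indices $n_i$ are allowed.

\begin{theorem}\label{main}
Fix $k$, and consider case (S) with $d$ fixed, or case (F).
\begin{itemize}
\item[(i)] Let ${\bf H}_N=(H_N^1,\dots,H_N^m)$ be $k$-local Hamiltonians with $\sup_{N,l}\|H_N^l\|_2<\infty$. Along a subsequence, ${\bf H}_N\rightsquigarrow\kappa$ for some self-adjoint $\kappa^1,\dots,\kappa^m\in\Sy_k$. These belong to $L^p(\mathcal M)$ for all finite $p$. Along the same subsequence, $Q({\bf H}_N)\rightsquigarrow Q(\kappa)$ for every self-adjoint noncommutative polynomial $Q$.
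\item[(ii)] Every finite self-adjoint tuple in $\Sy_k$ is a joint symbol of a sequence of $k$-local Hamiltonians.
\item[(iii)] A probability measure $\mu$ is a weak limit of spectral measures of $k$-local Hamiltonians, as $N\to\infty$, if and only if $\mu=\mu_\kappa$ for a self-adjoint $\kappa\in\Sy_k$. If $H_N$ is $k$-local, $\beta_N>0$ and $\mu_{H_N/\beta_N}\to\mu\neq\delta_0$, then $\|H_N\|_2/\beta_N$ has a finite nonzero limit.
\end{itemize}
\end{theorem}

For example, every limit law of two-body Hamiltonians is the spectral measure of
\[
A+\sum_n g_nB_n+q(g).
\]
Here $A$ has degree at most $2c$ in the $s_a$, the $B_n$ have degree at most $c$, and $q$ is a scalar in the second Wiener chaos. The proof of the theorem occupies the next two subsections.

\subsection{Kernels and Wick's rule}

Every $X\in\A_{N,j}$, $j\ge1$, has a unique expression
\[
X=\frac1{\sqrt{j!}}\sum_{a\in I_N^j}x(a_1,\dots,a_j)\,s_{a_1}\cdots s_{a_j},
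\]
in which $x$ is symmetric in case (S), antisymmetric in case (F), and zero whenever two indices share a site. We call such a tensor a \emph{kernel}. Its Euclidean norm is $|x|=\|X\|_2$.

For $1\le r<j$, let $|x|_{(r)}$ be the spectral norm of $x$ regarded as an $I_N^r\times I_N^{j-r}$ matrix. Put
\[
\eta(X)=\max_{1\le r<j}|x|_{(r)}\qquad (j\ge2).
\]
For $j=1$, put $\eta(X)=\max_a|x(a)|$ in case (S) and $\eta(X)=0$ in case (F). Then $\eta$ is a seminorm with $\eta(X^*)=\eta(X)\le\|X\|_2$. In case (S), all slices satisfy
\begin{equation}\label{slice}
|x(a,\cdot)|\le\eta(X).
\end{equation}
A sequence $X_N\in\A_{N,j}$ is called \emph{primitive} if $\|X_N\|_2$ is bounded and $\eta(X_N)\to0$.

Let $Y\in\A_{N,r}$ and $Z\in\A_{N,j-r}$ have kernels $y$ and $z$. The terms of $YZ$ in which a site is repeated have degree less than $j$. For an index tuple $a$ with distinct sites, $\tau((s_{a_1}\cdots s_{a_j})^*X)=\sqrt{j!}\,x(a)$. Therefore
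\begin{equation}\label{pair}
\tau\big((YZ)^*X\big)=\binom jr^{1/2}\langle y\otimes z,x\rangle .
\end{equation}
If $x\ne0$, the unit vectors $y,z$ that maximize $|\langle y\otimes z,x\rangle|$ are combinations of columns and of rows of the matrix $x$. They are thus kernels themselves, and
\begin{equation}\label{dual}
\max_{\|Y\|_2=\|Z\|_2=1}\big|\tau\big((YZ)^*X\big)\big|=\binom jr^{1/2}|x|_{(r)} .
\end{equation}

\begin{lemma}\label{wick}
Let $X_l\in\A_{N,j_l}$ with $1\le j_l\le k$ and $\|X_l\|_2\le1$, for $l=1,\dots,n$. There is a constant $C$, depending only on $n,k,d$, such that $|\tau(X_1\cdots X_n)|\le C$ and
\[
\Big|\tau(X_1\cdots X_n)-\sum_{\mathfrak m}\epsilon(\mathfrak m)\prod_{\{l<l'\}\in\mathfrak m}\tau(X_lX_{l'})\Big|\le C\max_l\eta(X_l).
\]
Here $\mathfrak m$ runs over the perfect matchings of $\{1,\dots,n\}$. In case (S), $\epsilon(\mathfrak m)=1$. In case (F), $\epsilon(\mathfrak m)$ has one factor $-1$ for each crossing between two pairs of factors of odd degree.
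\end{lemma}
\begin{proof}
\emph{Expansion.} Call the $j_1+\dots+j_n$ index positions \emph{legs}. Let $\rho$ be a partition of the legs without singletons, and let $\alpha$ assign a value in $\{1,\dots,\nu\}$ to each leg. Fixing these values turns $x_l$ into a tensor $y_l$ indexed by sites. Let $D(\rho,\alpha)$ be the sum of $\prod_ly_l$ over all assignments of sites to legs that are constant on the blocks of $\rho$. We claim that
\begin{equation}\label{diagram}
\tau(X_1\cdots X_n)=\prod_l(j_l!)^{-1/2}\sum_{\rho,\alpha}b(\rho,\alpha)D(\rho,\alpha),
\end{equation}
with coefficients $b$ that are independent of $N$ and of the $X_l$.

In case (F), this is Wick's formula for the trace of a product of Majorana operators. Only pairings $\rho$ occur, and $b$ is $(-1)$ to the number of crossings of $\rho$.

In case (S), let $\ker i$ be the partition of the legs induced by an assignment $i$ of sites. The trace of the corresponding product factorizes over the blocks of $\ker i$, and it vanishes if one of them is a singleton. Now use M\"obius inversion,
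\[
{\bf 1}[\ker i=\pi]=\sum_{\rho\ge\pi}\text{M\"ob}(\pi,\rho)\,{\bf 1}[\ker i\ge\rho].
\]
This gives \eqref{diagram}. If $\rho$ is a pairing, its only refinement without singletons is $\rho$ itself. In that case $b(\rho,\alpha)$ equals $1$ if $\alpha$ is constant on the blocks, and $0$ otherwise.

\emph{The basic bound.} If a block contains two legs of the same factor, then $D(\rho,\alpha)=0$. Otherwise, each summation variable occurs in at least two different tensors. For a variable $i$ that occurs in the tensors $y_l$, $l\in B$, and for fixed values of the other variables,
\[
\sum_i\prod_{l\in B}|y_l(i,\dots)|\le\prod_{l\in B}\Big(\sum_i|y_l(i,\dots)|^2\Big)^{1/2}.
\]
Summing the variables one at a time, we obtain
\begin{equation}\label{cs}
|D(\rho,\alpha)|\le\prod_l|y_l|\le1 .
\end{equation}
This proves the first assertion.

\emph{Small terms.} Put $\eta=\max_l\eta(X_l)$. Suppose first that $\rho$ has a block with at least three legs, belonging to the factors $l\in B$. This happens only in case (S). Sum over the variable $i$ of this block last. We get
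\[
|D(\rho,\alpha)|\le\sum_i\prod_{l\in B}|y_l(i,\cdot)|\le\eta,
\]
by applying \eqref{slice} to one factor and the Cauchy-Schwarz inequality to two others.

Suppose next that $\rho$ is a pairing in which some factor $l$ is joined to at least two other factors. Let $l'$ be one of them, joined to $l$ by $r$ legs, so that $1\le r<j_l$. Sum over these $r$ variables first. The tensors $y_l$ and $y_{l'}$ merge into one tensor of norm at most $|x_l|_{(r)}|y_{l'}|\le\eta$. Each remaining variable occurs in two different tensors, so \eqref{cs} gives $|D(\rho,\alpha)|\le\eta$.

\emph{Main terms.} In the remaining pairings, all the legs of each factor are joined to a single other factor. They thus define a matching $\mathfrak m$ of the factors. For fixed $\mathfrak m$, the sum factorizes over its pairs, and \eqref{diagram} with $n=2$ identifies the contribution of a pair as $\tau(X_lX_{l'})$. In case (F), two crossing pairs of degrees $j$ and $j'$ produce $jj'$ further crossings of legs. This accounts for $\epsilon(\mathfrak m)$.
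\end{proof}

The first assertion of the lemma gives, for $X,Y\in\A_{N,\le k}$ and finite $p$,
\begin{equation}\label{hyper}
\|X\|_p\le C_{k,p}\|X\|_2,\qquad \|XY\|_2\le C_k\|X\|_2\|Y\|_2,
\end{equation}
with constants independent of $N$. These bounds are also well-known consequences of hypercontractivity.

\begin{lemma}\label{frame}
Take finitely many Hermitian primitive sequences whose Gram matrix tends to the identity. In case (S), take also the operators $s_{(i,\alpha)}$ at finitely many distinct sites $i$, which may depend on $N$. The mixed moments of all these operators converge to those of distinct canonical variables, assigned as follows.
\begin{itemize}
\item In case (S), the chosen sites become sites of $\R$, and each primitive sequence becomes a variable $g_n$.
\item In case (F), each primitive sequence of odd degree becomes a Majorana operator of $\R$, and each one of even degree becomes a variable $g_n$.
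\end{itemize}
The same holds if all limits are taken along an ultrafilter.
\end{lemma}
\begin{proof}
For the primitive sequences alone, this is Lemma \ref{wick}, because the canonical variables obey Wick's rule with the same signs.

In case (S), let $F$ be the set of chosen sites. Delete from each primitive $X_N\in\A_{N,j}$ the monomials that meet $F$. By \eqref{slice}, the deleted part has squared norm at most $j\nu|F|\,\eta(X_N)^2$, which tends to zero. By \eqref{hyper}, the limiting moments are unchanged. The modified operators are still primitive and act outside $F$, so the traces factorize.
\end{proof}

\subsection{The algebra of local sequences}

Fix a free ultrafilter $\U$ on the set of indices $N$. Let $\V_j$ be the space of sequences $X_N\in\A_{N,j}$ with $\|X_N\|_2$ bounded, modulo those with $\lim_\U\|X_N\|_2=0$. It is a Hilbert space with inner product $\langle X,Y\rangle=\lim_\U\tau(X_N^*Y_N)$. Put $\V_{\le k}=\V_0\oplus\dots\oplus\V_k$, where $\V_0=\mathbb C$. By \eqref{hyper}, multiplication is a well-defined continuous map $\V_{\le k}\times\V_{\le k'}\to\V_{\le k+k'}$.

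For $j\ge1$ let
\[
\Pp_j=\{X\in\V_j:\ \textstyle\lim_\U\eta(X_N)=0\}.
\]
This is a closed subspace that is stable under adjoints. We choose in it an orthonormal basis of self-adjoint elements, possibly uncountable. The \emph{generators} are the following elements.
\begin{itemize}
\item The chosen basis vectors of the spaces $\Pp_j$. They have degree $j$.
\item In case (S), also the sequences $(s_{(i_N,\alpha)})_N$, where $(i_N)_N$ is any sequence of sites, taken modulo $\U$. They have degree one.
\end{itemize}
The site operators in case (S), and the basis vectors of odd degree in case (F), are called \emph{discrete}. All the other generators are called \emph{Gaussian}. A Gaussian generator has degree at least $c$.

A \emph{Wick monomial} is a product of two parts. The first is a product of discrete generators in a fixed order, which are at distinct sites in case (S) and are distinct in case (F). The second is a product of normalized Hermite polynomials $h_n(G)$ of distinct Gaussian generators $G$. Its degree is the sum of the degrees of the factors, with $h_n(G)$ counting as $n\deg G$.

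\begin{proposition}\label{fock}
For every $j$, the Wick monomials of degree $j$ form an orthonormal basis of $\V_j$.
\end{proposition}
\begin{proof}
By Lemma \ref{frame}, any finitely many generators have the moments of canonical variables. Since $\langle X,X\rangle=0$ forces $X=0$, they also satisfy the same polynomial relations. Hence the Wick monomials are orthonormal, and those of degree at most $k$ have the same span as the products of generators of total degree at most $k$. Let $\mathcal W_k\subset\V_{\le k}$ be the closure of this span. It suffices to prove that $\mathcal W_k=\V_{\le k}$ for all $k$. We argue by induction, the case $k=0$ being clear.

Let $k=1$. In case (F), $\Pp_1=\V_1$. In case (S), an element of $\V_1$ that is orthogonal to all the site operators has $\lim_\U\max_a|x_N(a)|=0$, and therefore lies in $\Pp_1$.

Let $k\ge2$, and let $X\in\V_{\le k}$ be orthogonal to $\mathcal W_k$. By induction, $\mathcal W_k$ contains $\V_{\le k-1}$, so $X\in\V_k$. If $Y\in\V_r$ and $Z\in\V_{k-r}$ with $1\le r<k$, then $Y\in\mathcal W_r$ and $Z\in\mathcal W_{k-r}$. By the continuity of multiplication, $YZ\in\mathcal W_k$. Thus $\langle YZ,X\rangle=0$ for all such $Y$ and $Z$. Choosing $Y_N,Z_N$ to be maximizers in \eqref{dual}, we obtain $\lim_\U|x_N|_{(r)}=0$ for every $r$. Hence $X\in\Pp_k\subset\mathcal W_k$, and so $X=0$.
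\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Each sequence $(H_N^l)_N$ defines an element $H^l\in\V_{\le k}$. The expansions of $H^1,\dots,H^m$ in Wick monomials involve a countable family $T$ of generators. Choose Hermitian homogeneous representatives $T_N$, and let $t$ be the corresponding family of canonical variables.

By Proposition \ref{fock}, there are self-adjoint polynomials $P_n^l$, each in finitely many generators and of total degree at most $k$, such that
\begin{equation}\label{Pn}
\lim\nolimits_\U\|H_N^l-P_n^l(T_N)\|_2<1/n .
\end{equation}
By Lemma \ref{frame}, the substitution $T\mapsto t$ preserves norms. Therefore $P_n^l(t)$ converges in $L^2$ to a self-adjoint element $\kappa^l$. Discrete generators have degree at least $1$ and Gaussian ones have degree at least $c$, so $\kappa^l\in\Sy_k$.

The moments of $T_N$ and the norms in \eqref{Pn} form a countable set of numerical sequences. Along a suitable subsequence, they all converge to their $\U$-limits. Lemma \ref{approx}(b), followed by Lemma \ref{approx}(a), gives ${\bf H}_N\rightsquigarrow\kappa$ along this subsequence.

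For even $p$, apply \eqref{hyper} to $P_n^l(T_N)-P_{n'}^l(T_N)$ and let $N\to\infty$. This shows that $P_n^l(t)\to\kappa^l$ in $L^p$. The norms $\|H_N^l-P_n^l(T_N)\|_p$ are also controlled by \eqref{hyper}. H\"older's inequality and Lemma \ref{approx} now give $Q({\bf H}_N)\rightsquigarrow Q(\kappa)$.

(ii) In case (S), put $u_i=s_{(i,1)}$ for $i\le N$. In case (F), put $u_i=\sqrt{-1}\,s_{2i-1}s_{2i}$ for $i\le N/2$. Let $G_{N,n}$ be the sum of the $u_i$ with $i\equiv2^{n-1}\pmod{2^n}$, normalized in $\|\cdot\|_2$. For fixed $n$ and large $N$, these are orthonormal primitive sequences of degree $c$. By Lemma \ref{frame}, the substitution $s_a\mapsto s_a$, $g_n\mapsto G_{N,n}$ preserves all moments in the limit.

Choose self-adjoint polynomials $P_n^l$ in the canonical variables, of degree at most $k$ in the sense of \eqref{Sk}, with $\|P_n^l-\kappa^l\|_2\le1/n$. The substitution turns them into $k$-local Hamiltonians $H_{N,n}^l$ for large $N$. Let $n(N)\to\infty$ so slowly that
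\[
\|H^l_{N,n(N)}-H^l_{N,n}\|_2\le3/n\qquad\text{for all } n\le n(N).
\]
By Lemma \ref{approx}, ${\bf H}_{N,n(N)}\rightsquigarrow\kappa$.

(iii) By \eqref{hyper} with $p=4$ and the Paley-Zygmund inequality, a fixed positive fraction of the eigenvalues of any $k$-local $H$ have modulus at least $\|H\|_2/2$. Hence a sequence of $k$-local Hamiltonians whose spectral measures converge to a probability measure $\mu$ is bounded in $\|\cdot\|_2$. By (i), applied to arbitrary subsequences, $\mu=\mu_\kappa$ for some $\kappa\in\Sy_k$, and the second moments converge to that of $\mu$. The converse follows from (ii).
\end{proof}

\subsection{Local Hamiltonians as GLT sequences}

Let $\R_q\subset\R$ be generated by the first $q$ spins in case (S), or by the first $2q$ Majorana operators in case (F). It is a matrix algebra of size $r_q=d^q$ or $r_q=2^q$. We choose the identifications so that the inclusions $\R_q\subset\R_{q'}$ read $X\mapsto\operatorname{diag}(X,\dots,X)$.

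Fix a measure-preserving map $\Theta:[0,1]\to\Omega$. For a symbol $\kappa^l$, put $K^l=\kappa^l\circ\Theta$, and let $K_q^l$ be the orthogonal projection of $K^l$ onto $L^2([0,1];\R_q)$. Then $K_q^l\to K^l$ in $L^2$.

\begin{theorem}\label{glt}
Let ${\bf H}_N\rightsquigarrow\kappa$ along a subsequence, as in Theorem \ref{main}(i). There are unitaries $U_N$ such that, along this subsequence and for all $l$ and $q$,
\[
\limsup_N\|U_N^*H_N^lU_N-\Delta_N(K_q^l)\|_2\le\|K^l-K_q^l\|_2 .
\]
In particular, if all the $\kappa^l$ take values in $\R_q$, then each $\{U_N^*H_N^lU_N\}_N$ is an $r_q$-block GLT sequence with symbol $K^l$.
\end{theorem}
\begin{proof}
Choose $q_N\to\infty$ with $D_N/r_{q_N}\to\infty$, and put $B_N^l=\Delta_N(K^l_{q_N})$. Block diagonal matrices can be identified with $\R_{q_N}$-valued step functions, and this identification preserves products and traces. The step function of $B_N^l$ tends to $K^l$ in $L^2$. Hence ${\bf B}_N\rightsquigarrow\kappa$ by \eqref{lip}. Theorem \ref{jung} and the comment after it provide unitaries with $\|U_N^*H_N^lU_N-B_N^l\|_2\to0$.

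Fix $q$. Let $C_N^l$ be formed like $B_N^l$, but from $K_q^l$ regarded as an $\R_{q_N}$-valued function. Then $\|B_N^l-C_N^l\|_2\le\|K^l-K^l_q\|_2$. Both $C_N^l$ and $\Delta_N(K_q^l)$ are block diagonal with blocks of size $r_q$, and their step functions tend to $K_q^l$. Thus $\|C_N^l-\Delta_N(K_q^l)\|_2\to0$. The last assertion follows from Section \ref{ssec:glt}.
\end{proof}

\begin{remark}
No fixed block size suffices in general. Let $\sigma_\alpha(i)$ denote the Pauli matrices, and consider $\sum_{i\le N}2^{-i}\sigma_1(i)$ and $\sum_{i\le N}2^{-i}\sigma_3(i)$. Their symbols generate all of $\R$, since every Pauli matrix involved is recovered from a binary digit. If both sequences were $r$-block GLT in a common basis, then $\R$ would satisfy the multilinear polynomial identities of $r\times r$ matrices. This contradicts the Amitsur-Levitzki theorem, because $\R$ contains larger matrix algebras.
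\end{remark}

\section{Hamiltonians with a scalar symbol}\label{sec:scalar}

Let $H_N=\sum_{j\le k}X_{N,j}$ be $k$-local and bounded in $\|\cdot\|_2$, where $X_{N,j}\in\A_{N,j}$ has kernel $x_{N,j}$. We say that $\{H_N\}_N$ is \emph{diffuse} if the following holds.
\begin{itemize}
\item In case (S), $\max_a|x_{N,j}(a,\cdot)|\to0$ for every $j\ge1$. Equivalently, the terms that meet any one site carry a uniformly vanishing part of the norm.
\item In case (F), only even degrees occur, and $|x_{N,j}|_{(r)}\to0$ for all odd $r<j$.
\end{itemize}
If $H_N\in\A_{N,2c}$ is purely two-body, its kernel is a real symmetric $I_N^c\times I_N^c$ matrix. We denote this matrix by $M_N$.

\begin{theorem}\label{scalar}
(i) If all the sequences in Theorem \ref{main}(i) are diffuse, the symbols can be chosen scalar. They then lie in the sum of the Wiener chaoses of order at most $k/c$, and Theorem \ref{glt} applies with $q=0$.

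Let now $\{H_N\}_N$ be diffuse, with $\tau(H_N)=0$ and $\|H_N\|_2\to1$.

(ii) The measures $\mu_{H_N}$ converge to the standard Gaussian law if and only if $\eta(X_{N,j})\to0$ for every $j\ge1$.

(iii) Suppose that $H_N\in\A_{N,2c}$. Order the eigenvalues of $M_N$ by decreasing modulus, and suppose that the $n$-th one converges to $\lambda_n$ for every $n$. Then $\mu_{H_N}$ converges to the law of
\[
\Big(1-2\theta^2\sum_n\lambda_n^2\Big)^{1/2}g_0+\theta\sum_{n\ge1}\lambda_n(g_n^2-1),
\]
where $g_0,g_1,\dots$ are independent standard Gaussian variables, $\theta=1/\sqrt2$ in case (S), and $\theta=-\sqrt{3/2}$ in case (F).
\end{theorem}
\begin{proof}
Fix a free ultrafilter $\U$, and let $X_j\in\V_j$ be the class of $(X_{N,j})_N$. Since $\U$ is arbitrary, it suffices to establish all limits along $\U$.

(i) Let $W$ be a Wick monomial of degree $j$ that contains a discrete generator. Then $W=YZ$, where $Y$ is a discrete generator of some degree $r$ and $Z\in\V_{j-r}$. In case (S), the kernel of $Y$ is a coordinate vector. By \eqref{pair}, $|\langle W,X_j\rangle|$ is then at most a constant times $\lim_\U\max_a|x_{N,j}(a,\cdot)|=0$. In case (F), we may assume that $j$ is even. Then $r$ is odd and $r<j$, so \eqref{dual} gives $\langle W,X_j\rangle=0$. By Proposition \ref{fock}, only Gaussian generators occur in the expansion of $X_j$.

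(ii) If $X_j\in\Pp_j$ for every $j$, the symbol is linear in the $g_n$, and hence Gaussian.

Conversely, a random variable in a finite sum of Wiener chaoses, whose highest nonzero component has order $p\ge1$, satisfies $\mathbb P(|\kappa|>t)\ge\exp(-Ct^{2/p})$ for large $t$ \cite[Chapter VI]{Janson}. A symbol with a Gaussian law must therefore be linear. Only single generators then occur in the expansion of $X_j$, which means that $X_j\in\Pp_j$.

(iii) Write $X$ for the class of $(H_N)_N$, and $x_N$ for the kernel of $H_N$. By (i), the expansion of $X$ contains only basis vectors of $\Pp_{2c}$ and quadratic Wick monomials in basis vectors of $\Pp_c$.

For $\lambda_n\ne0$, choose real orthonormal eigenvectors $y_{N,n}$ of $M_N$. They lie in the range of $M_N$, so they are kernels of degree $c$. Let $G_n$ be the corresponding self-adjoint element of $\V_c$; in case (F), this requires multiplying the kernel by $\sqrt{-1}$. The eigenvalue equation bounds the seminorm $\eta$ of $y_{N,n}$ by a constant times $\max_a|x_N(a,\cdot)|$ in case (S), and by a constant times $|x_N|_{(1)}$ in case (F). Thus $G_n\in\Pp_c$, and we may include the $G_n$ in the chosen basis.

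Let $G,G'$ be basis vectors of $\Pp_c$, with real kernels $y_N,y'_N$ (up to the factor $\sqrt{-1}$ in case (F)). Formula \eqref{pair} gives
\[
\langle GG',X\rangle=2\theta\lim\nolimits_\U\langle y_N,M_Ny_N'\rangle .
\]
If $G$ is orthogonal to all the $G_n$, then $\lim_\U|M_Ny_N|\le|\lambda_L|$ for every $L$. This limit is therefore zero, because $\sum_n\lambda_n^2\le1$. It follows that $\langle GG',X\rangle$ equals $2\theta\lambda_n$ if $G=G'=G_n$, and vanishes for all other pairs. Since $\|G_n^2-1\|_2^2=2$, we conclude that
\[
X=\theta\sum_n\lambda_n(G_n^2-1)+P,\qquad P\in\Pp_{2c}.
\]
The symbol of $P$ is Gaussian and independent of those of the $G_n$. Its variance is fixed by $\|X\|_2=1$.
\end{proof}

\begin{remark}\label{rem:odd}
For fermions, the condition on all odd $r$ cannot be reduced to $r=1$. Let $\Psi$ be $n^{-1/2}$ times the sum of $\sqrt{-1}\,s_as_bs_e$ over $n$ disjoint triples $(a,b,e)$. Define $\Psi'$ in the same way on $n$ further triples. Then $H=\sqrt{-1}\,\Psi\Psi'$ has degree six, and its kernel satisfies $|x|_{(1)}=O(n^{-1/2})$. Yet $H^2=1$, so the limit law has two atoms. No single mode matters here, but the cubic operators $\Psi,\Psi'$ act as two new Majorana operators.
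\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Curie-Weiss, Ising and Heisenberg models}

The sequences $G_\alpha=N^{-1/2}\sum_i\sigma_\alpha(i)$ are primitive, and the Curie-Weiss Hamiltonian of \cite{VKS} is
\[
H_N^{\rm CW}=-\frac\Gamma2G_3^2-B\sqrt N\,G_1 .
\]
For $B\neq0$ we get $H_N^{\rm CW}/\sqrt N\rightsquigarrow-Bg_1$. For $B=0$ we get $H_N^{\rm CW}\rightsquigarrow-\Gamma g_1^2/2$. By Theorem \ref{main}(iii), no other order of normalization gives a nonzero limit. By Theorem \ref{glt}, these sequences are scalar GLT after a change of basis.

For Ising or Heisenberg models on graphs of bounded degree with bounded couplings, the homogeneous parts of $H_N/\sqrt N$ of positive degree have $\eta=O(N^{-1/2})$. This recovers the Gaussian laws of \cite{HMH,KLW}.

\subsection{Spin glasses on arbitrary graphs}

Consider graphs on $N$ vertices with $e_N\to\infty$ edges. Following \cite{ES}, let
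\[
H_N=\frac1{\sqrt{9e_N}}\sum_{\text{edges }\{i<j\}}\ \sum_{\alpha,\beta=1}^3J_{ij\alpha\beta}\,\sigma_\alpha(i)\sigma_\beta(j),
\]
with independent standard Gaussian couplings. Label the vertices by decreasing degree. After passing to a subsequence, we may assume that $\deg(v)/e_N\to p_v$ for every $v$. Then $\sum_vp_v\le1$, since the first $q$ degrees add up to at most $e_N+q^2$.

\begin{corollary}
Under these assumptions, $\mu_{H_N}$ converges weakly, in probability, to the law of
\[
\Big(1-\sum_vp_v\Big)^{1/2}g_0+\sum_v\sqrt{p_v/3}\ \varepsilon_v\chi_v .
\]
All the variables are independent: $g_0$ is standard Gaussian, $\varepsilon_v$ is a symmetric sign, and $\chi_v$ is the length of a standard Gaussian vector in $\mathbb R^3$.
\end{corollary}
\begin{proof}
Choose $q_N\to\infty$ so slowly that $q_N^2/e_N\to0$ and $\sum_{v\le q_N}|\deg(v)/e_N-p_v|\to0$. Write
\[
H_N=H_N'+\sum_{v\le q_N}\sum_\alpha\sigma_\alpha(v)L_{v,\alpha}+R_N .
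\]
Here $H_N'$ contains the edges among the first $q_N$ vertices, $R_N$ contains the edges among the other vertices, and the $L_{v,\alpha}$ are linear in the spins of the other vertices. For fixed $v,v',q$, the law of large numbers gives, in probability,
\begin{gather*}
\|H_N'\|_2\to0,\qquad \|R_N\|_2^2\to1-\sum_vp_v,\qquad \tau(L_{v,\alpha}L_{v',\alpha'})\to\delta_{vv'}\delta_{\alpha\alpha'}\frac{p_v}3,\\
\sum_{q<v\le q_N}\sum_\alpha\|L_{v,\alpha}\|_2^2\to\sum_{v>q}p_v .
\end{gather*}
Also $\eta(L_{v,\alpha})\le\max|J|/\sqrt{e_N}\to0$. If $M$ is the kernel of $R_N$, counting closed walks of length four gives
\[
\mathbb E\,\eta(R_N)^4\le\mathbb E\operatorname{Tr}M^4\le C\sum_{v>q_N}\frac{\deg(v)^2}{e_N^2}\le\frac{4C}{q_N}.
\]
Every subsequence thus has a further one along which all these limits hold almost surely. Along it, Lemmas \ref{frame} and \ref{approx} give the symbol
\[
\Big(1-\sum_vp_v\Big)^{1/2}g_0+\sum_v\sqrt{p_v/3}\sum_\alpha g_{v,\alpha}\sigma_\alpha(v).
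\]
The terms with different $v$ act on different sites. The eigenvalues of $\sum_\alpha g_{v,\alpha}\sigma_\alpha(v)$ are plus and minus the length of $(g_{v,\alpha})_\alpha$, which proves the claim.
\end{proof}

The Gaussian law and the star law of \cite{ES} are the extreme cases $p_1=0$ and $p_1=1$.

\subsection{Which spectra can be made local}

Loizeau, Morone and Sels \cite{LMS} asked how closely a given matrix can be brought to a $2$-local form by a change of basis. The classification identifies the limiting error.

\begin{corollary}\label{loc}
Fix $k$. Let $A_N\in\A_N$ be arbitrary Hermitian matrices with $\mu_{A_N}\to\mu$ in $W_2$. Then
\[
\lim_{N\to\infty}\ \min_{U\text{ unitary},\ H\ k\text{-local}}\|U^*A_NU-H\|_2=\min_{\kappa=\kappa^*\in\Sy_k}W_2(\mu,\mu_\kappa).
\]
If $\mu$ has compact support, the limit is zero if and only if $\mu=\mu_\kappa$ for a self-adjoint $\kappa\in\Sy_k$ that does not depend on the Gaussian variables.
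\end{corollary}
\begin{proof}
By the Hoffman-Wielandt theorem, the minimum over $U$ equals $W_2(\mu_{A_N},\mu_H)$. Comparison with $H=0$ shows that the minimizers $H$ are bounded in $\|\cdot\|_2$. Parts (i) and (ii) of Theorem \ref{main} then give the two inequalities, and show that the minimum on the right is attained.

If $\mu_\kappa$ has compact support, then $\kappa$ is bounded. For each monomial $w$, the coefficient $\tau(w^*\kappa(g))$ is then a bounded element of a finite sum of Wiener chaoses. By the tail bound used in Theorem \ref{scalar}(ii), it is constant.
\end{proof}

\section{Conclusions}\label{sec:end}

For fixed locality and fixed local dimension, we have found all the limiting spectral distributions of spin and fermion Hamiltonians. They come from a single symbol calculus, which covers mean-field, short-range and arbitrarily inhomogeneous interactions. Its noncommutative part is carried by individual spins, or by Majorana operators that may be composite, and it is the source of the block structure in the GLT description. The bound on $k$ cannot be dropped. If $k$ tends to infinity, however slowly, every probability measure is a limit law, since any Hermitian matrix acting on $k$ sites is $k$-local.

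Several problems remain open. Our compactness argument gives no rate, and it would be useful to know how many sites and Gaussian variables are needed for a prescribed accuracy. The results concern the normalized trace, so they describe neither extreme eigenvalues nor Gibbs states at finite temperature, where the fluctuation variables no longer commute. Finally, Corollary \ref{loc} reduces the asymptotic $2$-localization of large Wigner matrices to an exact question, which we have not decided: is the semicircle law the spectral measure of a single $2$-local operator on infinitely many spins?

\end{document}
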